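\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\his}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Path Selection In Linear Bandits: The Price of Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear bandits whose actions are the paths of a directed acyclic graph. In each of $T$ rounds, an adaptive adversary chooses the graph and its $d$-dimensional edge features, and the learner sees only the total reward of its path. The minimax regret is $\tilde\Theta(d\sqrt T)$, but known polynomial-time algorithms guarantee only $\tilde O(d^{3/2}\sqrt T)$. We give a polynomial-time algorithm with regret $\tilde O(d^{9/8}\sqrt T)$. We then prove that, under the bipartite planted clique conjecture, no polynomial-time algorithm improves the exponent $9/8$, even when an action just picks one item from each of several lists. Under this conjecture, linear bandits therefore have a computational--statistical gap on explicit action sets over which linear optimization is trivial.
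\end{abstract}

\section{Introduction}
In a \textit{linear bandit}, a learner repeatedly picks a vector from a set of actions in $\R^d$ and receives its inner product with an unknown parameter, plus noise. The action set may change from round to round in response to earlier actions and rewards. The regret compares the reward collected over $T$ rounds with that of the best action of each round. In routing, slate recommendation and ranking, there are exponentially many actions, but they are the paths of a small directed acyclic graph (DAG). If the parameter were known, one longest-path computation would find the best action.

Optimistic algorithms achieve the minimax regret $\tilde O(d\sqrt T)$ \citep{dani,abbasi}. They maximize a linear function plus a Euclidean norm, which is NP-hard already on the hypercube. If only linear functions are maximized, one can achieve $\tilde O(d^{3/2}\sqrt T)$, either with $\ell_1$ confidence regions \citep{dani} or with Thompson Sampling \citep{agrawal,abeille}. \citet{agrawal}, who work with an adaptive adversary, leave open whether an efficient algorithm can close this gap.

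There has been progress in neighboring settings. \citet{gopalan} obtains $O(d\sqrt T)$ on an arbitrary compact action set with one linear optimization per round. \citet{goyal} treat logistic slate bandits efficiently when the items are i.i.d.\ and satisfy a diversity condition. For $K$ adaptively chosen actions, \citet{jin} proves a nearly optimal bound of $\tilde O(K^{1/4}\sqrt{dT})$, which is useful when $K$ is small. For adaptively chosen DAGs, or even slates, the best polynomial-time guarantee we know of is still $\tilde O(d^{3/2}\sqrt T)$. The hardness of the optimistic step does not settle the question, since a learner need not be optimistic.

\subsection{Our Contribution}
We determine the exponent of $d$ that polynomial time allows on DAGs. Theorem~\ref{thm:upper} gives an algorithm with regret $\tilde O(d^{9/8}\sqrt T)$ and is unconditional. Theorem~\ref{thm:lower} shows that any smaller exponent would refute the bipartite planted clique conjecture. It applies to every polynomial-time learner, with full access to the graph, and so gives a conditional negative answer to the question above.

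The algorithm has two ingredients. First, every path is a sum of \emph{detours} taken from a set of polynomial size. This lets us approximate the largest Euclidean norm of a path within $\tilde O(d^{1/4})$. For convex bodies given by an oracle, the best possible factor is of order $\sqrt{d/\log d}$ \citep{brieden}. Second, we use later rewards to check the estimate on the detours of earlier graphs, which reduces the loss in regret from $d^{1/4}$ to $d^{1/8}$.

Several tools come from earlier work. Our predictable weights are a version of the decorrelation method of \citet{deshpande} and of reverse experience replay \citep{jain}. Designs weighted by inverse gaps appear in \citet{foster} and \citet{zhu}. We use the method of mixtures as in \citet{abbasi}. The passage from bits to rotated Gaussians follows \citet{ma} and \citet{bbh}.

\section{Notation and Setting}
We write $\|z\|$ for the Euclidean norm and $\|z\|_M^2=z^\top Mz$. At round $t\in[T]$, the adversary presents a DAG $G_t$ with a source, a sink, and a vector $v_e\in\R^d$ on each edge $e$. The graph has at most $N$ vertices and at most $N$ edges, where $N\ge2$, and parallel edges are allowed. Unless its endpoints are named, a \emph{path} goes from the source to the sink. Its feature vector is $x(P)=\sum_{e\in P}v_e$. The learner chooses a path $P_t$ and, with $x_t=x(P_t)$, observes
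\[
y_t=\ip{\theta}{x_t}+\eta_t .
\]
The adversary may use $\theta$, all earlier actions and rewards, and its own randomness. Let $\his_t$ be the history up to and including the presentation of $G_t$, and let $\E_t=\E[\,\cdot\mid\his_t]$. The regret is
\[
R_T=\sum_{t=1}^T\ \max_{P\text{ in }G_t}\ip{\theta}{x(P)-x_t}.
\]

\begin{assumption}\label{ass:model}
(a) $\|\theta\|\le1$. (b) Every $G_t$ has a path, and all its paths satisfy $\|x(P)\|\le1$. (c) Given $\his_t$ and $P_t$, the noise $\eta_t$ is centered and $1$-subgaussian.
\end{assumption}

A \emph{slate graph} is a chain of vertices with parallel edges between consecutive ones, so that a path picks one item for each slot. Throughout, we count real arithmetic operations and treat Gaussian sampling and standard matrix factorizations as exact. For the upper bound, we round $T\ge2$ up to a power of two and put
\[
\ell=\log_2(2T),\qquad h=\lceil\log_2N\rceil+2 .
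\]

\section{The Detour Approach for Exploring Paths}\label{sec:graph}
Fix a graph $G$ and an estimate $\hat\theta$ with $\|\hat\theta\|\le1$. Whenever vertex $j$ is reachable from vertex $i$, fix a path $Q_{ij}$ from $i$ to $j$ that maximizes $\ip{\hat\theta}{x(\cdot)}$, and let $q_{ij}=x(Q_{ij})$. The path $Q_{ii}$ is empty. The \emph{greedy path} $Q$ is the one chosen for the source and the sink. The \emph{gap} of a path is $\Delta(P)=\ip{\hat\theta}{x(Q)-x(P)}\in[0,2]$.

\begin{definition}
The set $\D$ of \emph{detours} consists of (a) the vector $x(Q)$, (b) the vectors $q_{ij}+q_{jk}-q_{ik}$, whenever defined, and (c) the vectors $v_e-q_{ij}$, where $e$ is an edge from $i$ to $j$.
\end{definition}

There are at most $2N^3$ detours, and they can be listed by dynamic programming.

\begin{lemma}\label{lem:detour}
For every path $P$ there is a multiset $D(P)$ of detours such that $x(P)=\sum_{a\in D(P)}a$ and, for every $u\in\R^d$,
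\[
\sum_{a\in D(P)}|\ip ua|\le2h\max\big\{|\ip{u}{x(P')}|:\Delta(P')\le\Delta(P)\big\}.
\]
\end{lemma}

\textbf{Paths of Large Norm.~}Fix a multiset $\mathcal S\subseteq\{\pm1\}^d$ of size $O(d^2)$ whose uniform distribution has unbiased, four-wise independent coordinates. Such a multiset can be built in polynomial time \citep{alon}. For a positive definite matrix $M$, define the \emph{probes}
\[
\U(M)=\Big\{\pm\frac{M^{-1/2}\chi}{\sqrt d}:\chi\in\mathcal S\Big\}\cup\Big\{\pm\frac{M^{-1}a}{\|a\|_{M^{-1}}}:a\in\D\setminus\{0\}\Big\}.
\]
Every probe has $\|u\|_M=1$, so $\ip ux\le\|x\|_{M^{-1}}$. On paths, the following converse holds.

\begin{lemma}\label{lem:probe}
Suppose that $\ip{u}{x(P')}\le\omega$ for all $u\in\U(M)$ and all paths $P'$ with $\Delta(P')\le\Delta(P)$. Then
\[
\sum_{a\in D(P)}\|a\|_{M^{-1}}\le4h\sqrt d\,\omega
\qquad\text{and}\qquad
\|x(P)\|_{M^{-1}}^2\le4h\sqrt d\,\omega^2 .
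\]
\end{lemma}

Take $\hat\theta=0$ and $M=I$, and maximize $\ip{u}{x(P')}$ over all probes and paths. The maximizing path has norm at least the maximum value $\omega$, which gives the following.

\begin{cor}\label{cor:norm}
For any DAG with edge vectors in $\R^d$, one can find in polynomial time a path $P'$ with $\max_P\|x(P)\|\le2\sqrt h\,d^{1/4}\|x(P')\|$.
\end{cor}

\textbf{Sampling a Path.~}The probes also give the distribution from which the learner plays. Parts (a) and (b) below control two kinds of estimation error on every path, and part (c) bounds the cost.

\begin{lemma}\label{lem:sample}
Given a positive definite $V$ and $B,\varepsilon>0$, one can compute, in time polynomial in $d$, $N$, $\ell$ and $\log(2+1/\varepsilon)$, a number $U\ge0$ and a distribution $p$ on paths with the following properties. Let $\Sigma=\E_{P\sim p}[x(P)x(P)^\top]$. For every path $P$ and every $z\in\R^d$,
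\begin{align*}
\text{(a)}\quad&\frac{B}{4h\sqrt d}\sum_{a\in D(P)}\|a\|_{V^{-1}}\le U+\frac{\Delta(P)}2,\\
\text{(b)}\quad&\ip{z}{x(P)}\le\frac{\varepsilon+\Delta(P)}2+\frac{7h\sqrt d}{2\varepsilon}\Big(4d\ell\|z\|_\Sigma^2+\frac{\|z\|^2}T\Big),\\
\text{(c)}\quad&U+\E_{P'\sim p}\Delta(P')\le\frac\varepsilon2+2B\,\E_{P'\sim p}\|x(P')\|_{V^{-1}}.
\end{align*}
The support of $p$ has at most $2d\ell+2$ paths.
\end{lemma}

The proofs for this section are in Appendix~\ref{app:graph}.

\section{Detour Least Squares Algorithm}
The adversary can align the detours of $G_t$ with the noise of earlier rounds, so the least squares error on a detour $a$ may be of order $\sqrt d\,\|a\|_{V_t^{-1}}$. It cannot align them with noise that has not yet been drawn. We therefore constrain the estimate on old detours using only the rewards that came after them.

Let $\D_t$, $\Delta_t$, $U_t$, $p_t$ and $\Sigma_t$ be the objects of Section~\ref{sec:graph} at round $t$. Put $\gamma=d^{1/4}$ and, for $t\le s$, define
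\begin{gather*}
V_t=dI+\sum_{r<t}x_rx_r^\top,\qquad F_t=I-\gamma V_t^{-1}\Sigma_t,\qquad \Pi_{t,s}=F_tF_{t+1}\cdots F_{s-1},\\
Z_{t,s}=\gamma\sum_{r=t}^{s-1}\Pi_{t,r}V_r^{-1}x_ry_r ,
\end{gather*}
with $\Pi_{t,t}=I$. The vector $Z_{t,s}$ estimates $(I-\Pi_{t,s})\theta$. With $\lambda=1+\sqrt\gamma\,(3+\log(4N^3T^2))$, the confidence set is
\begin{equation}\label{eq:conf}
\Cc_s=\Big\{\vartheta:\ \|\vartheta\|\le1,\ \ |\ip{a}{Z_{t,r}-(I-\Pi_{t,r})\vartheta}|\le\lambda\|a\|_{V_t^{-1}}\ \text{ for all }t<r\le s,\ a\in\D_t\Big\}.
\end{equation}
These sets are convex and decrease with $s$, and $\Cc_s$ is known before round $s$.

\begin{lemma}\label{lem:conf}
With probability at least $1-1/T$, the parameter $\theta$ satisfies all constraints of $\Cc_T$, even with $\lambda-1$ in place of $\lambda$.
\end{lemma}

We never maximize over $\Cc_s$. We only compute the constrained least squares estimate
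\begin{equation}\label{eq:ls}
\hat\theta_s=\argmin_{\vartheta\in\Cc_s}\Lc_s(\vartheta),\qquad \Lc_s(\vartheta)=d\|\vartheta\|^2+\sum_{r<s}(y_r-\ip{\vartheta}{x_r})^2,
\end{equation}
with $\hat\theta_s=0$ if $\Cc_s$ is empty. The constraints on $\D_t$ arrive too late to affect $\hat\theta_t$. However, least squares estimates over nested convex sets move little in total, so $\hat\theta_t$ is accurate on $\D_t$ on average over the rounds.

\begin{lemma}\label{lem:error}
Let $\beta=2d+4d\log(1+T)+4\log(\ell T)$. With probability at least $1-2/T$, there are vectors $b_1,\dots,b_T$ such that
\begin{align*}
\text{(a)}\quad&|\ip{a}{\theta-\hat\theta_t-b_t}|\le2\ell\lambda\|a\|_{V_t^{-1}}\quad\text{for all $t$ and $a\in\D_t$},\\
\text{(b)}\quad&\textstyle\sum_{t=1}^T\|b_t\|_{\Sigma_t}^2\le2\ell^2\beta/\gamma,\\
\text{(c)}\quad&\|b_t\|_{V_t}\le\ell\sqrt\beta\ \text{ and }\ \|\theta-\hat\theta_t\|_{V_t}\le\ell\sqrt\beta\quad\text{for all $t$}.
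\end{align*}
\end{lemma}

The resulting method, DetourLS, is given in Algorithm~\ref{algo}.

\begin{algorithm}[ht]
\caption{DetourLS}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $d$, $N$, $T$
\STATE Set $B=8h\ell\lambda\sqrt d$ and $\varepsilon=d^{9/8}/\sqrt T$
\FOR{$t=1,\dots,T$}
\STATE Compute $\hat\theta_t$ from Equations \ref{eq:conf} and \ref{eq:ls}
\STATE Receive $G_t$, and compute its detours $\D_t$ with respect to $\hat\theta_t$
\STATE Compute $p_t$ and $\Sigma_t$ from Lemma \ref{lem:sample} with $V=V_t$
\STATE Play $P_t\sim p_t$, observe $y_t$, and store $(\D_t,\Sigma_t,x_t,y_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass:model}, DetourLS can be implemented in polynomial time, and there is a universal constant $C$ such that, against every adaptive adversary,
\[
\E[R_T]\le C\,d^{9/8}\sqrt T\,\log^5(NT).
\]
\end{theorem}

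The proofs are in Appendix~\ref{app:upper}. Up to logarithms, the error in Lemma~\ref{lem:error}(a) costs $\sqrt\gamma\cdot d\sqrt T$, and the vectors $b_t$ cost $(d^{1/4}/\sqrt\gamma)\cdot d\sqrt T$. The choice $\gamma=d^{1/4}$ balances the two. The length and the width of the graph enter the regret only through $\log N$.

\section{A Matching Computational Lower Bound}
In the \emph{bipartite planted clique} problem, the input is an $n_1\times n_2$ binary matrix. Under the null hypothesis, its entries are independent uniform bits. Under the alternative, a uniformly random $k_1\times k_2$ submatrix of such a matrix is overwritten with ones. We use the following conjecture of \citet{bb}. It is the rectangular analogue of the planted clique conjecture, and we do not know whether the square case implies it.

\begin{assumption}\label{ass:bpc}
Let $n_1$ and $n_2$ be polynomially related, and let $k_1\le n_1^{1/2-\xi}$ and $k_2\le n_2^{1/2-\xi}$ for a constant $\xi>0$. Then no randomized polynomial-time test for bipartite planted clique has both error probabilities tending to zero.
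\end{assumption}

\begin{theorem}\label{thm:lower}
Let $\kappa,C>0$ be constants. Under Assumption \ref{ass:bpc}, no polynomial-time learner guarantees
\[
\E[R_T]\le C\,d^{9/8-\kappa}\sqrt T\,\log^C(NT)+(dN)^C
\]
on all instances satisfying Assumption \ref{ass:model}. This holds even for standard Gaussian noise and slate graphs with $d$ slots of $d^2$ items each.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The adversary uses about $d^{1/4}$ epochs. In each one, it hides a slate that is about $d^{1/4}$ times longer than typical slates and is correlated with the part of $\theta$ that is still unknown. All rewards of an epoch can be simulated from a single extra row of the planted submatrix, and a test can find such a row by trying every candidate. Hence the rewards do not help the learner to find the slate.

Both theorems carry over to ranking with neighbor effects. Suppose that a list $(i_1,\dots,i_L)\in[K]^L$ has feature vector $\sum_l\phi_t^l(i_{l-1},i_l)$, where $i_0$ is a dummy item, and that only its total reward is observed. The lists are the paths of the layered graph on consecutive pairs used by \citet{shidani}, which has $O(LK^3)$ edges, so Theorem~\ref{thm:upper} applies. Slates are the case without neighbor effects, so Theorem~\ref{thm:lower} applies too.

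\section{Conclusion}
For linear bandits on adaptively chosen DAGs, regret $\tilde O(d^{9/8}\sqrt T)$ is achievable in polynomial time, and the exponent is optimal under the bipartite planted clique conjecture. We have not optimized the logarithmic factors or the running time, which is a large polynomial. It remains open whether the lower bound can be based on a worst-case assumption.

\appendix

\section{Detour Proofs}\label{app:graph}
\subsection{Proof of Lemma \ref{lem:detour}}
\begin{proof}
Let $P$ visit the vertices $i_0,\dots,i_L$, and put $i_l=i_L$ for $L<l\le2^{h-2}$. For $0\le k\le h-2$, take the vertices $i_l$ whose index is a multiple of $2^{h-2-k}$, and join consecutive ones by the paths $Q_{ij}$. Call the result $P^{(k)}$, and let $P^{(h-1)}=P$. In a DAG every walk is a path, so these are paths, and $P^{(0)}=Q$.

We pass from $P^{(k)}$ to $P^{(k+1)}$ by replacing segments $Q_{ij}$ with other paths from $i$ to $j$. Each replacement adds a detour $a$ to the feature vector, and $\ip{\hat\theta}{a}\le0$ by the optimality of $Q_{ij}$. Let $D(P)$ consist of $x(Q)$ and the detours of all $h-1$ steps. Their sum is $x(P)$.

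Within one step, any subset of the replacements can be made. The result is a path with gap at most $\Delta(P^{(k+1)})\le\Delta(P)$. Let $P'$ result from the replacements with $\ip ua>0$, and $P''$ from those with $\ip ua<0$. The sum of $|\ip ua|$ over this step equals $\ip{u}{x(P')-x(P'')}$, which is at most twice the maximum in the lemma. Since $\Delta(Q)=0$, the term $|\ip{u}{x(Q)}|$ is at most that maximum. Adding these bounds proves the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:probe}}
\begin{proof}
Let $\chi$ be uniform on $\mathcal S$ and let $X=\ip\chi z$. Then $\E X^2=\|z\|^2$ and $\E X^4\le3\|z\|^4$. H\"older's inequality gives $\E X^2\le(\E|X|)^{2/3}(\E X^4)^{1/3}$, so $\E|X|\ge\|z\|/\sqrt3$. Apply this with $z=M^{-1/2}a$. As the set of probes is symmetric, Lemma~\ref{lem:detour} yields
\[
\sum_{a\in D(P)}\|a\|_{M^{-1}}\le\sqrt{3d}\ \E\sum_{a\in D(P)}\Big|\Big\langle\frac{M^{-1/2}\chi}{\sqrt d},a\Big\rangle\Big|\le2\sqrt{3d}\,h\omega\le4h\sqrt d\,\omega .
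\]
The probes built from detours then give
\[
\|x(P)\|_{M^{-1}}^2=\sum_{a\in D(P)}\ip{M^{-1}a}{x(P)}\le\omega\sum_{a\in D(P)}\|a\|_{M^{-1}}\le4h\sqrt d\,\omega^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:sample}}
\begin{proof}
Let $U$ be the maximum of $B\ip{u}{x(P)}-\Delta(P)/2$ over $u\in\U(V)$ and paths $P$, and let $P^+$ attain it. This takes one longest-path computation per probe. We have $U\ge0$ because $\Delta(Q)=0$ and the probes are symmetric. Lemma~\ref{lem:probe} with $\omega=(U+\Delta(P)/2)/B$ gives (a). Also,
\begin{equation}\label{eq:plus}
U+\Delta(P^+)/2\le B\|x(P^+)\|_{V^{-1}}.
\end{equation}

Put $\psi(P)=1+\Delta(P)/\varepsilon$. Start from $M=I/T$ and repeat the following step. For each $u\in\U(M)$ and each power of two $\rho\in[1,2\sqrt{1+2/\varepsilon}\,]$, compute a path maximizing $\ip{u}{x(P)}-\psi(P)/\rho$, which is again a longest-path problem. If one of these paths has $\|x(P)\|_{M^{-1}}^2>\psi(P)$, select it and add $x(P)x(P)^\top/\psi(P)$ to $M$. Otherwise, stop.

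Each selection at least doubles $\det M$. After $j$ selections, comparing the determinant with the trace gives $2^j\le(1+jT/d)^d$. Since $1+y\le2\cdot2^{y/2}$ for $y\ge0$, we get $2^{j/d}\le2T\,2^{j/(2d)}$. So there are at most $J=2d\ell$ selections.

When the loop stops, each computed path $P''$ satisfies $\ip{u}{x(P'')}\le\sqrt{\psi(P'')}\le\rho/4+\psi(P'')/\rho$. As $P''$ is a maximizer, it follows that
\[
\ip{u}{x(P')}\le\rho/4+\psi(P')/\rho\qquad\text{for all $u\in\U(M)$, all listed $\rho$, and all paths $P'$.}
\]
Given $P$, choose $\rho\in[\sqrt{\psi(P)},2\sqrt{\psi(P)}\,]$. Then Lemma~\ref{lem:probe} applies with $\omega=\frac54\sqrt{\psi(P)}$ and gives
\begin{equation}\label{eq:design}
\|x(P)\|_{M^{-1}}^2\le7h\sqrt d\,\psi(P).
\end{equation}

Let $p$ put mass $1/2$ on $P^+$, mass $1/(2J\psi(P))$ on each selected path $P$ (with multiplicity), and the remaining mass on $Q$. Then $M\preceq2J\Sigma+I/T$. By Equation~\ref{eq:design},
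\[
\ip{z}{x(P)}\le\|z\|_M\sqrt{7h\sqrt d\,\psi(P)}\le\frac{\varepsilon\psi(P)}2+\frac{7h\sqrt d}{2\varepsilon}\|z\|_M^2,
\]
which proves (b). Finally, $\Delta/\psi\le\varepsilon$ implies $\E_p\Delta\le\Delta(P^+)/2+\varepsilon/2$. Part (c) follows from Equation~\ref{eq:plus} and $p(P^+)\ge1/2$.
\end{proof}

\section{DetourLS Proofs}\label{app:upper}
\subsection{Proof of Lemma \ref{lem:conf}}
We start with two deterministic properties of the matrices $\Pi_{t,s}$.

\begin{lemma}\label{lem:contract}
For all $z,a\in\R^d$ and $t\le s\le T$,
\begin{align*}
\text{(a)}\quad&\|\Pi_{t,s}z\|_{V_t}\le\|z\|_{V_s},&&\gamma\sum_{r\le s}\|\Pi_{r,s}z\|_{\Sigma_r}^2\le2\|z\|_{V_s}^2,\\
\text{(b)}\quad&\|\Pi_{t,s}^\top a\|_{V_s^{-1}}\le\|a\|_{V_t^{-1}},&&\gamma\sum_{r\ge t}\|V_r^{-1}\Pi_{t,r}^\top a\|_{\Sigma_r}^2\le\|a\|_{V_t^{-1}}^2 .
\end{align*}
\end{lemma}
\begin{proof}
Let $A=\gamma V_r^{-1/2}\Sigma_rV_r^{-1/2}$, so that $F_r=V_r^{-1/2}(I-A)V_r^{1/2}$. Since $\gamma\Sigma_r\preceq dI\preceq V_r$, we have $0\preceq A\preceq I$. Hence $(I-A)^2(I+A)\preceq I$ and $(I-A)^2+A\preceq I$. Together with $V_r\preceq V_{r+1}$, these give, for all vectors $b$ and $c$,
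\[
\|F_rb\|_{V_r}^2+\gamma\|F_rb\|_{\Sigma_r}^2\le\|b\|_{V_{r+1}}^2,\qquad
\|F_r^\top c\|_{V_{r+1}^{-1}}^2+\gamma\|V_r^{-1}c\|_{\Sigma_r}^2\le\|c\|_{V_r^{-1}}^2 .
\]
For (a), telescope the first inequality with $b=\Pi_{r+1,s}z$, and bound the term $r=s$ using $\gamma\Sigma_s\preceq V_s$. For (b), telescope the second with $c=\Pi_{t,r}^\top a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conf}]
Fix $t$, condition on $\his_t$, and fix a nonzero $a\in\D_t$, rescaled so that $\|a\|_{V_t^{-1}}=1$. For $r\ge t$, let $f_r=\sqrt\gamma\,\ip{V_r^{-1}\Pi_{t,r}^\top a}{x_r}$. We have $\Pi_{t,r}-\Pi_{t,r+1}=\gamma\Pi_{t,r}V_r^{-1}\Sigma_r$ and $\E_r[x_ry_r]=\Sigma_r\theta$. Therefore
\[
\ip{a}{Z_{t,s}-(I-\Pi_{t,s})\theta}=\sqrt\gamma\sum_{r=t}^{s-1}\big(f_ry_r-\E_r[f_ry_r]\big).
\]
Lemma~\ref{lem:contract}(b) gives $|f_r|\le\sqrt\gamma\,\|x_r\|_{V_r^{-1}}\le1$ and $\sum_r\E_rf_r^2\le1$. Using $|\ip{\theta}{x_r}|\le1$ and the inequality $e^q\le1+q+q^2$ for $q\le3/2$,
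\[
\E_re^{f_ry_r}\le\E_re^{f_r\ip{\theta}{x_r}+f_r^2/2}\le\exp\big(\E_r[f_ry_r]+3\E_rf_r^2\big).
\]
So $\exp\sum_{r=t}^{s-1}(f_ry_r-\E_r[f_ry_r]-3\E_rf_r^2)$ is a supermartingale in $s$. By Ville's inequality, except with probability $1/(4N^3T^2)$,
\[
\sum_{r=t}^{s-1}\big(f_ry_r-\E_r[f_ry_r]\big)\le3+\log(4N^3T^2)\qquad\text{for all $s$.}
\]
A union bound over $t$, the detours in $\D_t$, and both signs finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:error}}
We first bound the movement of the estimates. The bound does not depend on the number of times at which we look.

\begin{lemma}\label{lem:move}
Fix times $1=s_0<s_1<\dots<s_k=T$. Outside an event of probability $1/(\ell T)$, if $\theta\in\Cc_T$, then
\[
\sum_{j<k}\|\hat\theta_{s_{j+1}}-\hat\theta_{s_j}\|_{V_{s_j}}^2+\|\theta-\hat\theta_T\|_{V_T}^2\le\beta .
\]
\end{lemma}
\begin{proof}
Let $\bar\Lc_s=\Lc_s-\sum_{r<s}\eta_r^2$. Then $\bar\Lc_1\ge0$, $\bar\Lc_T(\theta)\le d$, and
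\[
\Phi_j(\vartheta):=\bar\Lc_{s_j}(\vartheta)-\bar\Lc_{s_{j+1}}(\vartheta)=\sum_{s_j\le r<s_{j+1}}\big(2\eta_r\ip{\vartheta-\theta}{x_r}-\ip{\vartheta-\theta}{x_r}^2\big).
\]
Define $m_j=\max_{\vartheta\in\R^d}\{\Phi_j(\vartheta)-\frac12\|\vartheta-\hat\theta_{s_j}\|_{V_{s_j}}^2\}$.

First-order optimality gives $\|\vartheta-\hat\theta_s\|_{V_s}^2\le\bar\Lc_s(\vartheta)-\bar\Lc_s(\hat\theta_s)$ for all $\vartheta\in\Cc_s$. If $\theta\in\Cc_T$, the sets are nonempty and nested, so we may apply this to $\hat\theta_{s_{j+1}}\in\Cc_{s_j}$ and to $\theta\in\Cc_T$. Writing $S$ for the left side in the lemma and telescoping,
\[
S\le d+\sum_j\Phi_j(\hat\theta_{s_{j+1}})\le d+\frac S2+\sum_jm_j .
\]
Thus $S\le2d+2\sum_jm_j$.

For each fixed $\vartheta$, subgaussianity gives $\E_{s_j}e^{\Phi_j(\vartheta)/2}\le1$. Integrate $e^{\Phi_j/2}$ against $\N(\hat\theta_{s_j},2V_{s_j}^{-1})$, which is determined by $\his_{s_j}$. With $W=V_{s_{j+1}}-V_{s_j}$, the integral equals
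\[
e^{m_j/2}\det(I+2V_{s_j}^{-1}W)^{-1/2}\ \ge\ e^{m_j/2}\,\frac{\det V_{s_j}}{\det V_{s_{j+1}}},
\]
where we used $1+2y\le(1+y)^2$ on the eigenvalues. The right side therefore has conditional expectation at most one, and its product over $j$ has expectation at most one. By Markov's inequality and $\det V_T/\det V_1\le(1+T)^d$, we have $\sum_jm_j\le2d\log(1+T)+2\log(\ell T)$ except with probability $1/(\ell T)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:error}]
For $0\le k<\ell$, let $\mathcal T_k$ be the set of multiples of $2^k$ in $[T]$. We work on the event that Lemma~\ref{lem:conf} holds and Lemma~\ref{lem:move} holds for each of the $\ell$ sets $\{1\}\cup\mathcal T_k$. This event has probability at least $1-2/T$.

Let $e_k(t)=2^k\lceil t/2^k\rceil$, so that $e_0(t)=t$, $e_{\ell-1}(t)=T$ and $e_{k+1}(e_k(t))=e_{k+1}(t)$. For $k\le\ell-2$ and $s\in\mathcal T_k$, put $z_{k,s}=\hat\theta_{e_{k+1}(s)}-\hat\theta_s$. Put $z_{\ell-1,T}=\theta-\hat\theta_T$. Since $e_{k+1}(s)$ is either $s$ or the next element of $\mathcal T_k$,
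\[
\theta-\hat\theta_t=\sum_{k<\ell}z_{k,e_k(t)}\qquad\text{and}\qquad\sum_{s\in\mathcal T_k}\|z_{k,s}\|_{V_s}^2\le\beta\quad\text{for each $k$.}
\]
Define $b_t=\sum_{k<\ell}\Pi_{t,e_k(t)}\,z_{k,e_k(t)}$.

Each $z_{k,s}$ is a difference of two points of $\Cc_s$. Hence $|\ip{a}{(I-\Pi_{t,s})z_{k,s}}|\le2\lambda\|a\|_{V_t^{-1}}$ for $t<s$ and $a\in\D_t$, and for $t=s$ the left side is zero. Summing over $k$ with $s=e_k(t)$ gives (a). By the Cauchy--Schwarz inequality and Lemma~\ref{lem:contract}(a),
\[
\sum_t\|b_t\|_{\Sigma_t}^2\le\ell\sum_{k<\ell}\sum_{s\in\mathcal T_k}\ \sum_{t:\,e_k(t)=s}\|\Pi_{t,s}z_{k,s}\|_{\Sigma_t}^2\le\frac{2\ell}\gamma\sum_{k<\ell}\sum_{s\in\mathcal T_k}\|z_{k,s}\|_{V_s}^2\le\frac{2\ell^2\beta}\gamma,
\]
which is (b). For $t\le s$, both $\|z_{k,s}\|_{V_t}$ and $\|\Pi_{t,s}z_{k,s}\|_{V_t}$ are at most $\|z_{k,s}\|_{V_s}\le\sqrt\beta$, and (c) follows.
\end{proof}

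\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Let $P_t^\star$ be an optimal path of $G_t$ and let $x_t^\star=x(P_t^\star)$. The regret of round $t$ is
\[
\Delta_t(P_t)-\Delta_t(P_t^\star)+\ip{\theta-\hat\theta_t-b_t}{x_t^\star}+\ip{b_t}{x_t^\star}-\ip{\theta-\hat\theta_t}{x_t}.
\]
Work on the event of Lemma~\ref{lem:error}. By Lemma~\ref{lem:error}(a), Lemma~\ref{lem:sample}(a) and the choice of $B$,
\[
\ip{\theta-\hat\theta_t-b_t}{x_t^\star}\le2\ell\lambda\sum_{a\in D(P_t^\star)}\|a\|_{V_t^{-1}}\le U_t+\Delta_t(P_t^\star)/2 .
\]
Lemma~\ref{lem:sample}(b) holds for all $z$ at once, so it applies to $z=b_t$, although $b_t$ depends on later rounds. The terms in $\Delta_t(P_t^\star)$ cancel, and the regret of round $t$ is at most
\[
\Delta_t(P_t)+U_t+\frac\varepsilon2+\frac{7h\sqrt d}{2\varepsilon}\Big(4d\ell\|b_t\|_{\Sigma_t}^2+\frac{\|b_t\|^2}T\Big)+\ell\sqrt\beta\,\|x_t\|_{V_t^{-1}} .
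\]
Lemma~\ref{lem:error}(c) gives $\|b_t\|^2\le\ell^2\beta/d$. With Lemma~\ref{lem:error}(b), the terms involving $b_t$ sum to at most $32h\ell^3\beta d^{3/2}/(\gamma\varepsilon)$.

The other terms are nonnegative, so we may take their expectations over the whole space. Lemma~\ref{lem:sample}(c) gives $\E_t[\Delta_t(P_t)+U_t]\le\varepsilon/2+2B\,\E_t\|x_t\|_{V_t^{-1}}$. Since $\|x_t\|_{V_t^{-1}}\le1$,
\[
\sum_t\|x_t\|_{V_t^{-1}}^2\le2\sum_t\log\big(1+\|x_t\|_{V_t^{-1}}^2\big)=2\log\frac{\det V_{T+1}}{\det V_1}\le2d\log(1+T).
\]
The failure event contributes at most $2T\cdot2/T=4$. Altogether,
\[
\E[R_T]\le4+\varepsilon T+\frac{32h\ell^3\beta d^{3/2}}{\gamma\varepsilon}+(2B+\ell\sqrt\beta)\sqrt{2dT\log(1+T)} .
\]
Substituting $\gamma=d^{1/4}$, $\varepsilon=d^{9/8}/\sqrt T$, $\beta=O(d\log T)$ and $B=O(d^{5/8}\log^3(NT))$ proves the regret bound.

For the running time, only Equation~\ref{eq:ls} needs attention. It minimizes a strongly convex quadratic over a ball cut by at most $2N^3T^2$ slabs. Lemma~\ref{lem:contract}(a) gives
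\[
|\ip{a}{(I-\Pi_{t,r})z}|\le2\sqrt{d+T}\,\|z\|\,\|a\|_{V_t^{-1}} .
\]
So on the event of Lemma~\ref{lem:conf}, every $\Cc_s$ contains all points of the unit ball within distance $1/(2\sqrt{d+T})$ of $\theta$. The ellipsoid method then finds, in polynomially many steps, a point $\tilde\theta_t$ of the unit ball with $\|\tilde\theta_t-\hat\theta_t\|\le1/T$. If it finds no feasible point within this budget, we set $\tilde\theta_t=0$.

The implementation computes gaps and detours from $\tilde\theta_t$. Lemmas~\ref{lem:conf} and~\ref{lem:error} still hold for the exact minimizers, because they do not use how $\D_t$ and $p_t$ were derived from $\his_t$. The regret gains the term $\sum_t\ip{\hat\theta_t-\tilde\theta_t}{x_t^\star-x_t}\le2$.
\end{proof}

\section{Lower Bound Proofs}\label{app:lower}
Fix $0<\xi<\min\{\kappa/4,1/12\}$. All asymptotic notation refers to $d\to\infty$. Put
\[
n_1=(d+1)d^2,\qquad k_1=\lfloor d^{5/4}\rfloor,\qquad n_2=d,\qquad k_2=\lfloor d^{1/2-\xi}\rfloor,\qquad m=\lceil d^{1/4+\xi}\rceil,\qquad\mu=\frac1{4m}.
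\]
Since $k_1\le n_1^{5/12}$, Assumption~\ref{ass:bpc} applies to these sizes.

\subsection{Long Slates Are Hard to Find}
For $w\in\R^d$, an \emph{instance planted with $w$} consists of rows
\[
a_i=g_i+\mu w\,\mathbf 1\{i\in S\},\qquad i\in[n_1].
\]
Here the $g_i$ are independent $\N(0,I_d)$ vectors, and $S$ is an independent uniform subset of size $k_1$. The rows are split in a fixed way into groups $0,1,\dots,d$ of size $d^2$. A given group misses $S$ with probability at most $e^{-k_1/(d+1)}$, so with probability $1-o(1)$ every group contains a planted row.

A \emph{slate} picks one row from each of the groups $1,\dots,d$, and we write $\bar a$ for the mean of its rows. The slate is \emph{long} if $\|\bar a\|>\log d$.

\begin{lemma}\label{lem:hard}
Let $w\sim\N(0,I_d)$. An algorithm is given groups $1,\dots,d$ of an instance planted with $w$, together with a hint $a_0=g_0+\mu w$, where $g_0\sim\N(0,I_d)$ is independent of everything else. Under Assumption \ref{ass:bpc}, no polynomial-time algorithm outputs a long slate with probability $1-o(1)$.
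\end{lemma}
\begin{proof}
We turn such an algorithm into a test for bipartite planted clique. Draw $R$ as the norm of a standard Gaussian vector in $\R^d$, and let $\nu=\mu R/\sqrt{k_2}$. With probability $1-o(1)$ we have $\nu=O(d^{-\xi/2})$. Let $\varphi_\nu$ be the density of $\N(\nu,1)$. Replace each one in the input by a sample from $\varphi_\nu$. Replace each zero by a sample from the density proportional to $(2\varphi_0-\varphi_\nu)_+$, obtained by rejection sampling from $\varphi_0$ with acceptance probability at least $1/2$.

The function $2\varphi_0-\varphi_\nu$ integrates to one and is negative only to the right of $(\log2)/\nu$. Its negative part thus has mass $e^{-\Omega(\nu^{-2})}$. So a uniform bit is mapped to within total variation $e^{-\Omega(d^\xi)}$ of $\N(0,1)$, and a planted bit is mapped to $\N(\nu,1)$.

Now apply one uniformly random rotation to all rows. Up to total variation $o(1)$, the rows are independent standard Gaussians under the null. Under the alternative, the planted rows are also shifted by a common vector of uniform direction and norm $\nu\sqrt{k_2}=\mu R$, independent of the Gaussian parts. This is an instance planted with $w\sim\N(0,I_d)$.

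Run the algorithm once with each row of group $0$ as the hint, and reject the null if some run outputs a long slate. Under the alternative, the run using the first planted row of group $0$ has the required input law, up to $o(1)$. So the test rejects with probability $1-o(1)$. Under the null, each slate has $\sqrt d\,\bar a\sim\N(0,I_d)$, and is long with probability at most $e^{-d(\log d-1)^2/2}$. There are $e^{2d\log d}$ slates, so with probability $1-o(1)$ none is long. This contradicts Assumption~\ref{ass:bpc}.
\end{proof}

\subsection{The Adversary}
Fix an integer $c\ge8C+4$. The game has $m$ epochs of $n=d^c$ rounds, so $T=mn$. Put
\[
\Lambda=n\,d^{-3+5\xi},\qquad\sigma^2=\mu/\Lambda,\qquad\tau=\mu/\sqrt\Lambda=\sqrt\mu\,\sigma .
\]
We take $d\ge4$, so $\Lambda\ge d\ge4$ and $4\sigma^2d\le1$. Define $\sigma_1=\sigma$ and $\sigma_{j+1}^{-2}=(\sigma_j^2-\tau^2)^{-1}+\Lambda$. By induction,
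\[
\sigma_j^2\ge\sigma_{j+1}^2\ge\sigma_j^2-\tau^2-\Lambda\sigma^4=\sigma_j^2-2\mu\sigma^2,
\]
and hence $\sigma_j^2\ge\sigma^2/2>\tau^2$ for all $j\le m+1$.

Draw $\theta\sim\N(0,\sigma^2I)$ and set $\bar\theta_1=0$. The reward noise is independent $\N(0,1)$. In epoch $j$, the adversary does the following.
\begin{enumerate}
\item Draw $w_j\sim\N\big(\tau\sigma_j^{-2}(\theta-\bar\theta_j),\,(1-\tau^2\sigma_j^{-2})I\big)$, and draw groups $1,\dots,d$ of an instance planted with $w_j$. Replace any row of norm larger than $d$ by zero.
\item At round $t$, let $W_t$ be the sum of $x_rx_r^\top$ over the earlier rounds of this epoch. Let $\Gamma_t$ be the orthogonal projection onto the eigenspaces of $W_t$ with eigenvalue at most $\Lambda/2$. Present the slate graph whose slot $l$ has the items $\Gamma_ta/d^2$, for $a$ in group $l$. A slate then has feature vector $\Gamma_t\bar a/d$.
\item At the end of the epoch, let $W=\sum_rx_rx_r^\top$, with the sum over the epoch. Let $Y_j$ be $\sum_rx_ry_r$ plus a fresh sample from $\N((\Lambda I-W)\theta,\Lambda I-W)$, and set
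\[
\bar\theta_{j+1}=\sigma_{j+1}^2\Big(\frac{\bar\theta_j+\tau w_j}{\sigma_j^2-\tau^2}+Y_j\Big).
\]
\end{enumerate}
All feature vectors have norm at most one. The range of $\Gamma_t$ is invariant under $W_t$ and contains $x_t$. By induction, the matrices $W_t$ and $W$ have norm at most $\Lambda/2+1\le\Lambda-1$, so step 3 is well defined. For each fixed $\theta$ with $\|\theta\|\le1$, this is an adaptive adversary satisfying Assumption~\ref{ass:model} with $N=d^3$.

Let $\mathcal G_j$ consist of the rows, actions, rewards, learner's random choices, and vectors $w_i$ and $Y_i$ of the epochs $i<j$.

\begin{lemma}\label{lem:sim}
For every polynomial-time learner and every $j\le m$, the following hold.

(a) Given $\theta$, $\mathcal G_j$, $w_j$ and the rows of epoch $j$, the vector $Y_j$ has law $\N(\Lambda\theta,\Lambda I)$. Given also $Y_j$, the play in epoch $j$ can be sampled in polynomial time using only $Y_j$, the rows, and the learner's state.

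(b) Let $\theta_j'=\theta-\tau w_j$. Given $\mathcal G_j$, the vectors $w_j$ and $\theta_j'$ are independent, with laws $\N(0,I)$ and $\N(\bar\theta_j,(\sigma_j^2-\tau^2)I)$.
\end{lemma}
\begin{proof}
For (a), consider the following simulation. Draw $Y_j\sim\N(\Lambda\theta,\Lambda I)$ first, and set $(Y,H)=(Y_j,\Lambda I)$. Present the graphs as in step 2. When the learner plays $x$, return
\[
y=x^\top H^{-1}Y+\sqrt{1-x^\top H^{-1}x}\;g
\]
with a fresh $g\sim\N(0,1)$, and update $(Y,H)\leftarrow(Y-xy,H-xx^\top)$. The square root is real because $H=\Lambda I-W_t\succeq I$.

Suppose that $Y\sim\N(H\theta,H)$ given $\theta$ and the play so far. Then $(y,Y)$ is jointly Gaussian, $y\sim\N(\ip\theta x,1)$, and $\operatorname{Cov}(Y,y)=x$. So $Y-xy$ is independent of $y$ and has law $\N((H-xx^\top)\theta,H-xx^\top)$. By induction, the rewards have the correct conditional laws. At the end, $Y_j-\sum_rx_ry_r$ has the conditional law prescribed in step 3. The simulation thus produces the same joint law of the play and $Y_j$ as the game, which proves (a).

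For (b), we show by induction that $\theta\sim\N(\bar\theta_j,\sigma_j^2I)$ given $\mathcal G_j$. This holds for $j=1$. If it holds for $j$, then step 1 makes $(\theta,w_j)$ jointly Gaussian given $\mathcal G_j$, with $w_j\sim\N(0,I)$ and $\operatorname{Cov}(\theta,w_j)=\tau I$. This proves (b) for $j$. Given also $w_j$, we have $\theta\sim\N(\bar\theta_j+\tau w_j,(\sigma_j^2-\tau^2)I)$. The rows depend on $\theta$ only through $w_j$. By (a), the play adds no information about $\theta$ once $Y_j$ is given. The Gaussian update for the observation $Y_j$ then gives $\N(\bar\theta_{j+1},\sigma_{j+1}^2I)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Suppose that a learner has the stated guarantee. By imposing a time limit, we may assume that it returns some path in polynomial time on every input. For each round $t$ of epoch $j$, consider the following \emph{candidate} slates:
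\begin{enumerate}
\item[(i)] the slate played by the learner;
\item[(ii)] the slates that maximize and minimize $\ip{\Gamma_t\theta_j'}{\bar a}$;
\item[(iii)] the slate found by Corollary~\ref{cor:norm} for the feature vectors $(I-\Gamma_t)\bar a$, working in the range of $I-\Gamma_t$ (if it is nonzero).
\end{enumerate}
Let $\mathcal F_j$ be the event that no candidate of epoch $j$ is long. Let $\mathcal E_j$ be the event that all of the following hold:
\begin{itemize}
\item $\|\theta\|\le2\sigma\sqrt d$ and $\sqrt d/2\le\|w_j\|\le2\sqrt d$;
\item no row of epoch $j$ was replaced by zero, and each of the groups $1,\dots,d$ contains a planted row;
\item the slate of first planted rows, $\bar a^\star=\mu w_j+\bar g$, has $\|\bar g\|\le2$.
\end{itemize}
Since $\bar g\sim\N(0,I/d)$, Gaussian concentration gives $\Pp(\mathcal E_j)=1-o(1)$, uniformly in $j$. On $\mathcal E_j$ we have $\|\theta\|\le1$ and $\|\theta_j'\|\le3\sigma\sqrt d$.

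\textbf{Without a long candidate, the regret is large.~}Assume $\mathcal E_j\cap\mathcal F_j$, and fix a round $t$ of epoch $j$. By (i), all vectors played in the epoch have norm at most $(\log d)/d$. Hence
\[
k:=\operatorname{rank}(I-\Gamma_t)\le\frac{2\operatorname{tr}W_t}\Lambda\le2d^{1-5\xi}\log^2d .
\]
By (iii) and Corollary~\ref{cor:norm} in dimension $k$,
\[
\|(I-\Gamma_t)\bar a^\star\|\le2\sqrt h\,k^{1/4}\log d=o(\mu\sqrt d),
\]
because $\mu\sqrt d=\Theta(d^{1/4-\xi})$. So for large $d$,
\[
\ip{w_j}{\Gamma_t\bar a^\star}\ge\|w_j\|\Big(\mu\|w_j\|-\|\bar g\|-\|(I-\Gamma_t)\bar a^\star\|\Big)\ge\frac{\mu d}8 .
\]
By (ii), $|\ip{\theta_j'}{\Gamma_t\bar a^\star}|\le\|\theta_j'\|\log d\le3\sigma\sqrt d\log d$. By (i), $\ip{\theta}{x_t}\le2\sigma\sqrt d\,(\log d)/d$. Since $\theta=\theta_j'+\tau w_j$, the regret of round $t$ is at least
\[
\frac1d\Big(\frac{\tau\mu d}8-5\sigma\sqrt d\log d\Big)\ge\frac{\tau\mu}{16}.
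\]
The last step holds for large $d$, since $\tau\mu d=\Theta(\sigma d^{5/8-3\xi/2})$ and $\xi<1/12$. Moreover,
\[
T\tau\mu=\frac{T\mu^2}{\sqrt\Lambda}=\mu^2\sqrt m\;d^{3/2-5\xi/2}\sqrt T=\Theta\big(d^{9/8-4\xi}\sqrt T\big).
\]
The regret of every round is nonnegative, so
\[
\E\big[R_T\mathbf 1\{\|\theta\|\le1\}\big]\ge\Omega\big(d^{9/8-4\xi}\sqrt T\big)\cdot\frac1m\sum_{j=1}^m\Pp(\mathcal E_j\cap\mathcal F_j).
\]
The learner's guarantee makes the left side $o(d^{9/8-4\xi}\sqrt T)$, because $4\xi<\kappa$, $\log(NT)=O(\log d)$ and $(dN)^C=d^{4C}\le\sqrt T$. We conclude that
\begin{equation}\label{eq:fail}
\frac1m\sum_{j=1}^m\Pp(\mathcal E_j\cap\mathcal F_j^{\,c})=1-o(1).
\end{equation}

\textbf{The candidates can be computed from the hint.~}We now solve the problem of Lemma~\ref{lem:hard}. Choose $j\in[m]$ uniformly. Simulate the first $j-1$ epochs with a parameter drawn by ourselves, keep $\mathcal G_j$, and discard that parameter. Draw $\theta_j'\sim\N(\bar\theta_j,(\sigma_j^2-\tau^2)I)$. Use the input groups as the rows of epoch $j$, and set
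\[
Y_j=\Lambda\theta_j'+\sqrt\Lambda\,a_0=\Lambda(\theta_j'+\tau w)+\sqrt\Lambda\,g_0,
\]
where the second equality uses $\sqrt\Lambda\,\mu=\Lambda\tau$. Sample the play of epoch $j$ from $Y_j$ by Lemma~\ref{lem:sim}(a), compute all candidates, and output the one of largest norm.

This takes polynomial time and never uses $w$. By Lemma~\ref{lem:sim}, with $w_j=w$ and $\theta=\theta_j'+\tau w$, the simulated epoch has the same law as epoch $j$ of the game. By Equation~\ref{eq:fail}, the output is a long slate with probability $1-o(1)$, contradicting Lemma~\ref{lem:hard}.
\end{proof}

\end{document}
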